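# Sharp Lyapunov Bounds and a Linear Programming Approach to Risk-Averse Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Bellman-inequality program for risk-averse optimal control (RAOC) with entropic risk, unbounded costs and finitely many basis functions. Han, Mazouchi, Nageshrao and Modares state that this program is convex and obeys the Lyapunov error bound of risk-neutral approximate linear programming. Both statements are shown to fail, and three results are proved in their place. 1) The Lyapunov bound holds, with no regularity condition on the basis, when the expected drift is replaced by a risk-averse Lyapunov factor. Its constant is optimal. 2) Under a variance condition on the basis, a sequence of linear programs (LPs) started from zero attains an explicit bound that is asymptotically sharp. This holds up to and including the risk level beyond which the hypotheses allow an infinite value, and only the optimal value function has to be well approximated. 3) For the exponential utility of the total discounted cost, which the stationary Bellman equation does not describe, a backward sequence of LPs attains the first bound up to a factor that tends to one with the approximation error. A convex policy evaluation step and a Gaussian example are also given.

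## I. Introduction

A controller for a performance-critical system has to limit the chance of large costs as well as their mean. A standard way to do this is to replace the expectation by the entropic risk. On a large or continuous state space, the resulting Bellman equation can only be solved approximately. One therefore wants a tractable program whose error depends only on how well the basis functions represent the value function.

For risk-neutral problems, de Farias and Van Roy [2] proved that the approximate linear program satisfies
$$\|V^*-\hat v\|_{1,c}\le \frac{2\|w\|_{1,c}}{1-\Theta_0}\,\min_{v\in\mathcal S}\|V^*-v\|_w .$$
Here $w$ is a Lyapunov function in the span $\mathcal S$ of the basis, and $\Theta_0<1$ is its discounted expected growth factor. There are versions for continuous spaces [3] and for relaxed constraints [4]. Han et al. [1, Theorems 1–3] state a weighted sup-norm contraction and the same bound for the entropic Bellman operator.

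This extension meets three obstacles. First, the expected drift does not control the entropic operator, and the stated bound can fail by any factor on a two-state system. Second, the program is not convex, and with unbounded costs it can be unbounded. Third, the stationary Bellman equation describes a nested risk criterion. The exponential cost posed in [1] requires a risk level that decays with time [5].

Several related tools are available. An exponential change of variables gives exact convex formulations of finite regularized robust problems [6], [7], but it does not preserve a linear basis. The convex–concave procedure has been applied to risk-averse Bellman inequalities in [8], where it gives local solutions and lower bounds. Approximation schemes for the discounted exponential cost appear in [9], [10], approximate value iteration in [11], and near-optimal tabular sample complexity in [12]. Monotone convex operators give existence and uniqueness for recursive criteria [13]–[15]. To my knowledge, none of these works bounds the error of the entropic Bellman-inequality program by the approximation error of the value function.

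The main results of this paper are the following.

1. The displayed bound holds with a risk-averse factor $\Theta_\alpha$ in place of $\Theta_0$, and its constant cannot be reduced (Theorem 2, Proposition 1). The bound of [2] is the case $\alpha=0$.
2. LPs in the original basis attain the leading constant $2/\sqrt{(1-\Theta_0)^2-2\alpha\sigma^2\rho}$, where $\rho$ bounds the cost and $\sigma^2$ the variance of the basis. Both this constant and the threshold at which it blows up are sharp (Theorem 3, Proposition 2).
3. The first bound is attained asymptotically by LPs for the exponential cost itself (Theorem 4).

As in the bounds of [1] and [2], all constraints are imposed and expectations are exact. Sampling error is not analyzed.

Section II sets up the problem. Section III treats the one-shot program, Section IV the LP algorithms and Section V policy evaluation. Section VI gives an example and Section VII concludes.

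*Notation:* For a weight $w\ge1$ and a measure $c$, write $\|V\|_w=\sup_x|V(x)|/w(x)$, $c(V)=\int V\,dc$ and $\|V\|_{1,c}=c(|V|)$. An inequality between functions of $x$ and functions of $(x,u)$ is meant for all $(x,u)$.

## II. Problem Formulation

Let $\mathcal X$ and $\mathcal U$ be Borel spaces, and let the state evolve by
$$x_{t+1}=f(x_t,u_t,\xi_t), \tag{1}$$
with $f$ Borel and $\xi_t$ i.i.d. The stage cost $\ell(x,u)\ge0$ is Borel; in [1] it is $l(x)+u^TRu$. Fix $\gamma\in(0,1)$ and $\alpha>0$. The exponential cost of a policy $\pi$, which may depend on the history, is
$$J(x,\pi)=\frac1\alpha\ln \mathbb E^\pi_x\exp\Big(\alpha\sum_{t\ge0}\gamma^t\ell(x_t,u_t)\Big). \tag{2}$$

With $x'=f(x,u,\xi)$, define
$$R_\beta V(x,u)=\frac1\beta\ln\mathbb E\,e^{\beta\gamma V(x')}\quad(\beta>0),\qquad R_0V(x,u)=\gamma\,\mathbb E V(x'). \tag{3}$$
The map $R_\beta$ is monotone and convex in $V$, and nondecreasing in $\beta$. The log-expected-exponential (LEE) operators of [1] and the associated value function are
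$$\hat{\mathcal T}V=\ell+R_\alpha V,\qquad \mathcal TV(x)=\inf_u\hat{\mathcal T}V(x,u),\qquad V^*=\lim_{n}\mathcal T^n0 . \tag{4}$$
The limit is increasing, so $V^*\le\mathcal TV^*$. The cost (2) is treated in Section IV-B.

Value functions are taken to be lower semianalytic. This class is preserved by the operations above, and a finite infimum over $u$ has universally measurable selectors that are optimal to any prescribed accuracy [16, Lemma 7.30, Propositions 7.47, 7.48, 7.50].

Throughout, $\mathcal S$ is an $N$-dimensional space of Borel functions with finite $w$-norm, and $w\in\mathcal S$. The state-relevance measure $c$ has $c(w)<\infty$, and $\|\cdot\|_{1,c}$ is a norm on $\mathcal S$. Put
$$\operatorname{dist}(V)=\min_{v\in\mathcal S}\|V-v\|_w .$$

### A. Properties of the LEE Bellman operator

**Definition 1.** The nominal and risk-averse Lyapunov factors of $w$ are
$$\Theta_0=\sup_{x,u}\frac{R_0w}{w},\qquad \Theta_\alpha=\inf_{q>0}\Theta(q),\quad\text{where}\quad \Theta(q)=\sup_{x,u}\frac{\hat{\mathcal T}(qw)}{qw}. \tag{5}$$

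**Assumption 1.** $\Theta_\alpha<1$.

Under this assumption, $q$ denotes a fixed number with $\Theta:=\Theta(q)<1$.

**Remark 1.** Jensen's inequality gives $\Theta_0\le\Theta_\alpha$. Suppose that $\ell\le\rho w$.

- At $\alpha=0$ the two factors agree, as one sees by letting $q\to\infty$.
- If $w\equiv1$, then $\Theta_\alpha=\gamma$ for every $\alpha$.
- If $R_\alpha(hw)\le(\theta h+\kappa h^2/2)w$ for all $h>0$, then $\Theta_\alpha\le\theta+\sqrt{2\kappa\rho}$.

**Theorem 1 (Contraction property).** Let Assumption 1 hold. If $0\le V'\le qw$ and $\lambda\in[0,1]$, then
$$V\le(1-\lambda)V'+\lambda qw\quad\Longrightarrow\quad \mathcal TV\le(1-\Theta\lambda)\mathcal TV'+\Theta\lambda qw . \tag{6}$$
The function $V^*$ is the unique fixed point of $\mathcal T$ between $0$ and $qw$. It satisfies $V^*\le\Theta qw$ and $V^*\le\mathcal T^n0+\Theta^nqw$. Every $V$ with $V\le qw$ and $V\le\mathcal TV$ satisfies $V\le V^*$.

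*Proof.* See Appendix A. □

**Remark 2.** By (6), $\mathcal T$ contracts the distance $\sup_x|V-V'|/(qw-\min(V,V'))$ by the factor $\Theta$ on $\{0\le V\le\Theta qw\}$. Theorem 1 is preparatory. Its proof is the classical strict-supersolution argument for monotone convex operators [13], [14], applied before the infimum over $u$.

## III. One-Shot Program for the RAOC Problem

### A. The Lyapunov bound

**Problem 1 (One-shot semi-infinite program).**
$$\max_{v\in\mathcal S}\ c(v)\qquad\text{s.t.}\qquad v\le\hat{\mathcal T}v,\quad v\le qw. \tag{7}$$

This is Problem 3 of [1] with the added linear constraint $v\le qw$. Proposition 2 below shows that the added constraint cannot be dropped.

The proof in [2] makes an approximation feasible by subtracting a multiple of $w$. Here the approximation is instead moved away from $qw$ along the line joining them. Convexity then gives an inequality in the required direction.

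**Lemma 1 (Extrapolation).** Let Assumption 1 hold, $\beta\in[0,\alpha]$ and $\lambda,\varepsilon\ge0$. Suppose $v,v'\in\mathcal S$ satisfy $v-2\varepsilon w\le\ell+R_\beta v'$. Put $\bar v=(1+\lambda)v-\lambda qw$ and $\bar v'=(1+\lambda)v'-\lambda qw$. Then
$$\ell+R_\beta\bar v'\ \ge\ \bar v+\big[\lambda q(1-\Theta)-2\varepsilon(1+\lambda)\big]w .$$

*Proof.* Since $v'=(\bar v'+\lambda qw)/(1+\lambda)$, convexity gives
$$\ell+R_\beta\bar v'\ge(1+\lambda)(\ell+R_\beta v')-\lambda\big(\ell+R_\beta(qw)\big)\ge(1+\lambda)(v-2\varepsilon w)-\lambda\Theta qw .$$
The last expression equals the claimed lower bound. □

**Theorem 2 (Lyapunov bound).** Let Assumption 1 hold. Problem 1 has a solution. Every solution $\hat v$ satisfies $\hat v\le V^*$ and
$$\|V^*-\hat v\|_{1,c}\ \le\ \frac{2\|w\|_{1,c}}{1-\Theta_\alpha}\ \min_{v\in\mathcal S}\|V^*-v\|_w . \tag{8}$$

*Proof.* See Appendix B. □

**Remark 3.** If $c$ is a probability measure and the objective is $\int v/w\,dc$, then (8) becomes the weighted sup-norm bound
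$$\int\frac{|V^*-\hat v|}{w}\,dc\le\frac{2\operatorname{dist}(V^*)}{1-\Theta_\alpha}.$$
The error estimate uses only that the risk map is monotone, convex and zero at zero. It is therefore not specific to the entropic risk.

### B. Sharpness

**Proposition 1.** Let $0<\gamma<\tau<1$. There are two-state systems, indexed by $\alpha$, with $\ell\le w$, $\Theta_0=(\gamma+\tau)/2$ and $\Theta_\alpha\le\tau$, such that
$$\lim_{\alpha\to\infty}\frac{\|V^*-\hat v\|_{1,c}}{\|w\|_{1,c}\operatorname{dist}(V^*)}=\frac2{1-\tau}.$$

*Proof.* See Appendix C. □

Thus the constant in (8) is optimal. These systems satisfy Assumption 1 of [1], and the constant stated there is at most $4/(1-\gamma)$. Taking $\tau$ close to one shows that Theorems 2 and 3 of [1] fail by an arbitrarily large factor. Theorem 1 of [1] fails as well, because $\|\mathcal Tw-\mathcal T0\|_w\to\tau>\Theta_0$.

## IV. Iterative LP Framework Based on the LEE Bellman Inequality

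The constraint $v\le\hat{\mathcal T}v$ has a convex function on its larger side, so it is not a convex constraint in general. As in the convex–concave procedure [8], this function will be replaced by a tangent. What has to be decided is where to take the tangent so that a global error bound follows.

Choose nodes $z_1,\dots,z_N$ whose values determine the elements of $\mathcal S$. Put $[v]_j=v(z_j)/w(z_j)$ and $|v|=\max_j|[v]_j|$, so that $|w|=1$. For $a\in\mathcal S$, let $\mathbb E^a$ and $\operatorname{Var}^a$ refer to the law of $x'$ reweighted in proportion to $e^{\alpha\gamma a(x')}$.

**Assumption 2.** There are $r,\sigma>0$ such that every $a\in\mathcal S$ with $|a|\le r$ satisfies $R_\alpha a<\infty$ and
$$\gamma^2\operatorname{Var}^a[d(x')]\le\sigma^2|d|^2\,w(x)\qquad\text{for all } d\in\mathcal S \text{ and all }(x,u). \tag{9}$$

Write $\kappa=\alpha\sigma^2$. The tangent of $R_\beta$ at the *anchor* $a$ is the affine monotone map
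$$L^a_\beta V=R_\beta a+\gamma\,\mathbb E^{(\beta/\alpha)a}[V(x')-a(x')]. \tag{10}$$
In particular $L^0_\beta=R_0$.

**Lemma 2.** Let Assumption 2 hold. For $\beta\in[0,\alpha]$, $\|V\|_w<\infty$, and $a,v\in\mathcal S$ with $|a|,|v|\le r$,
$$L^a_\beta V\le R_\beta V, \tag{11}$$
$$R_\beta v\le L^a_\beta v+\tfrac12\beta\sigma^2|v-a|^2w, \tag{12}$$
$$\gamma\,\mathbb E^aw(x')\le R_0w+\kappa|a|\,w. \tag{13}$$

*Proof.* For $\beta=0$, (11) and (12) are equalities. For $\beta>0$,
$$R_\beta V-R_\beta a=\beta^{-1}\ln\mathbb E^{(\beta/\alpha)a}e^{\beta\gamma(V-a)},$$
and Jensen's inequality gives (11).

Put $a_s=a+s(v-a)$. The second derivative of $s\mapsto R_\beta a_s$ is $\beta\gamma^2\operatorname{Var}^{(\beta/\alpha)a_s}[v-a]$. Taylor's formula and (9) give (12).

The derivative of $s\mapsto\gamma\mathbb E^{sa}w$ is $\alpha\gamma^2\operatorname{Cov}^{sa}(w,a)$. By Cauchy–Schwarz and (9) it is at most $\kappa|a|w$, which gives (13).

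Differentiation under the expectation is justified because, along a segment, the exponential weight is at most the sum of the two endpoint weights. Elements of $\mathcal S$ have finite second moments under both. □

### A. LP algorithm for the stationary Bellman equation

This subsection assumes, as [1] does, that $\ell\le\rho w$ and $R_0w\le\theta w$ with $\rho>0$ and $\theta<1$. Define
$$D=(1-\theta)^2-2\kappa\rho,\qquad p=\frac{2\rho}{1-\theta+\sqrt D},\qquad \Psi(\varepsilon)=\frac{4\varepsilon}{\sqrt D+\sqrt{D+4\kappa\varepsilon}}, \tag{14}$$
the last two for $D\ge0$. Then $p$ is the smaller root of $p=\rho+\theta p+\kappa p^2/2$, and $1-\theta-\kappa p=\sqrt D$. Also, $\Psi(\varepsilon)$ is the positive root of $\kappa\delta^2/2+\sqrt D\,\delta=2\varepsilon$.

For an anchor $a$, let
$$\mathcal F(a)=\{v\in\mathcal S:\ v\le\ell+L^a_\alpha v\}.$$
This set is described by one linear inequality in $N$ variables for each $(x,u)$, exactly as in the risk-neutral program.

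**Algorithm 1 (Tangent LPs with clipped anchors).** Given $\varepsilon\in(0,p/2]$, set $P=p+2\varepsilon$, $\delta_0=P$ and $a_0=0$. For $k=0,1,\dots$:

1. Let $\hat v_k$ maximize $c(v)$ over $\mathcal F(a_k)$.
2. For $j=1,\dots,N$, compute $m_j=\sup\{[v]_j:v\in\mathcal F(a_k)\}$.
3. Set $\displaystyle\delta_{k+1}=\min\Big\{\delta_k,\ \frac{2\varepsilon+\kappa\delta_k^2/2}{1-\theta-\kappa(P-\delta_k)}\Big\}$.
4. Define $a_{k+1}\in\mathcal S$ by letting $[a_{k+1}]_j$ be the point of $[0,P-\delta_{k+1}]$ closest to $m_j$.

**Theorem 3 (Lyapunov bound attained by LPs).** Let $\ell\le\rho w$ and $R_0w\le\theta w$ with $\theta<1$. Let Assumption 2 hold with $r\ge4\rho/(1-\theta)$, and suppose $D\ge0$. Then $V^*\le pw$, and hence $\operatorname{dist}(V^*)\le p/2$. For every input $\varepsilon$, Algorithm 1 is well defined and $\hat v_k\le V^*$. If $\varepsilon\ge\operatorname{dist}(V^*)$, then
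$$\|V^*-\hat v_k\|_{1,c}\le\Big(e^{\sqrt{\kappa\varepsilon}}\,\Psi(\varepsilon)+\Delta_{k+1}\Big)\|w\|_{1,c}, \tag{15}$$
where $0\le\Delta_k\le2^{1-k}p$. If $D>0$, then also $\Delta_{k+1}\le\kappa\Delta_k^2/(2\sqrt D)$.

*Proof.* See Appendix D. □

Since $\Psi(\varepsilon)\le\min\{2\varepsilon/\sqrt D,\ 2\sqrt{\varepsilon/\kappa}\}$, the limiting error is of order $\varepsilon$ below the threshold and of order $\sqrt\varepsilon$ at it. The next result shows that the function $\Psi$ and the condition $D\ge0$ are both sharp.

**Proposition 2.** Fix $0<\gamma<\theta<1$, $\kappa,\rho>0$ and $0<\varepsilon\le\rho/2$. For each small $\sigma>0$, with $\alpha=\kappa/\sigma^2$, there is a system with $N=1$, $\ell\le\rho w$ and $R_0w\le\theta w$ that satisfies Assumption 2 for every $r$ and has the following properties as $\sigma\to0$.

1. If $D<0$, then $V^*\equiv\infty$ for all small $\sigma$.
2. If $D\ge0$, then $\operatorname{dist}(V^*)\to\varepsilon$. Every $v\in\mathcal S$ with $v\le\hat{\mathcal T}v$ and $v\le V^*$ satisfies $\|V^*-v\|_{1,c}\ge(\Psi(\varepsilon)-o(1))\|w\|_{1,c}$.
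3. If $D\ge0$, the set $\{v\in\mathcal S:v\le\hat{\mathcal T}v\}$ is not convex, and $c(v)$ is unbounded above on it.

*Proof.* See Appendix E. □

**Remark 4.** The scalar recursion in Step 3 adapts Kantorovich's majorant method for Newton iterations [17]; the link between Newton's method and policy iteration is classical [18]. Here, however, the exact Newton iterates need not be close to $\mathcal S$. Only $V^*$ has to be. Every $\hat v_k$ is a lower bound on $V^*$, so when $\operatorname{dist}(V^*)$ is unknown one can try several values of $\varepsilon$ and keep the largest objective.

### B. LP algorithm for the exponential cost

Let Assumption 1 hold. For a risk schedule $\alpha\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, define
$$\mathcal T_tV=\inf_u(\ell+R_{\alpha_t}V),\qquad J_t=\lim_n\mathcal T_t\cdots\mathcal T_{t+n-1}0 . \tag{16}$$

**Proposition 3.** One has $J_t=\mathcal T_tJ_{t+1}$ and $0\le J_{t+1}\le J_t\le\Theta qw$. Moreover:

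1. If $\alpha_t=\alpha\gamma^t$, then $J_0(x)=\inf_\pi J(x,\pi)$.
2. If $\alpha_t=\alpha$ for $t<n$ and $\alpha_t=0$ for $t\ge n$, then $V^*-\Theta^nqw\le J_0\le V^*$.

*Proof.* Part 1 is the dynamic programming principle of [5]. A proof for the present unbounded setting is in Appendix F. □

The algorithm below ends with a risk-neutral stage, a device used in [9]. It adds one earlier stage at a time and optimizes over all the later stages again.

**Algorithm 2 (Backward tangent LPs).** Fix $H\ge1$. Let $\mathcal C_t$ be the set of $(v_t,\dots,v_H)\in\mathcal S^{H-t+1}$ satisfying
$$|v_s|\le q\ \ (t\le s\le H),\qquad v_s\le\ell+L^{a_{s+1}}_{\alpha_s}v_{s+1}\ \ (t\le s<H),\qquad v_H\le\ell+R_0v_H. \tag{17}$$

1. For $t=H,\dots,1$, define $a_t\in\mathcal S$ by $[a_t]_j=\max_{\mathcal C_t}[v_t]_j$ for $j=1,\dots,N$.
2. Maximize $c(v_0)$ over $\mathcal C_0$, and return the first component $\hat v_0$.

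The set $\mathcal C_t$ involves only the anchors $a_{t+1},\dots,a_H$, which have already been computed. In total, $NH+1$ LPs are solved, each with at most $N(H+1)$ variables.

**Theorem 4 (Lyapunov bound for the exponential cost).** Let Assumptions 1 and 2 hold with $r\ge q$, and put $\eta=1-\Theta$. Suppose $\varepsilon>0$ satisfies
$$\varepsilon\ge\max_{t\le H}\operatorname{dist}(J_t),\qquad \alpha_H\le\alpha\Big(\frac{4\varepsilon}{\eta q}\Big)^2,\qquad \zeta:=4\varepsilon\Big(\frac1{\eta q}+\frac\kappa{\eta^2}\Big)\le1 . \tag{18}$$
Then Algorithm 2 is well defined, $\hat v_0\le J_0$, and
$$\|J_0-\hat v_0\|_{1,c}\le(1+\zeta)\,\frac{2\|w\|_{1,c}}{1-\Theta}\,\varepsilon . \tag{19}$$
For the cost (2), the condition on $\alpha_H$ holds with $H=\lceil2\ln(\eta q/(4\varepsilon))/\ln(1/\gamma)\rceil$.

*Proof.* See Appendix G. □

**Remark 5.** Theorem 4 does not require $D\ge0$. Suppose the cost is bounded, with $\rho=\sup\ell>0$ and $w\equiv1$. Choose nodes whose interpolation determinant is, in absolute value, at least half of its supremum. Cramer's rule gives $\|d\|_\infty\le2N|d|$, so Assumption 2 holds with $\sigma=2N$ for all $r$ and $\alpha$.

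Take $q=2\rho/(1-\gamma)$. The theorem then applies to (2) for every $\alpha$, once the approximation error $\varepsilon$ is below a constant multiple of $\min\{\rho,(1-\gamma)^2/(\alpha N^2)\}$. It uses $O(N\ln(\rho/\varepsilon)/(1-\gamma))$ LPs, a number that does not depend on $\alpha$.

With the second schedule of Proposition 3, Theorem 4 also approximates $V^*$ beyond the threshold of Theorem 3. In that case the basis must approximate each $J_t$.

## V. Policy Evaluation for the RAOC Problem

For a stationary policy $\pi$, put $\mathcal T_\pi V(x)=\hat{\mathcal T}V(x,\pi(x))$ and $V^\pi=\lim_n\mathcal T_\pi^n0$. The systems of Propositions 1 and 2 have a single action, so they also apply to the policy evaluation program of [1]. Reversing its inequality makes the program convex, a standard fact for convex operators (see [6]). The Lyapunov bound survives this reversal.

**Problem 2 (Convex program for policy evaluation).**
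$$\min_{v\in\mathcal S}\ c(v)\qquad\text{s.t.}\qquad v\ge\mathcal T_\pi v,\quad v\ge0 .$$

**Theorem 5 (Lyapunov bound).** Let Assumption 1 hold. Problem 2 has a solution. Every solution $\hat v$ satisfies $\hat v\ge V^\pi$ and
$$\|\hat v-V^\pi\|_{1,c}\le\frac{2\|w\|_{1,c}}{1-\Theta_\alpha}\operatorname{dist}(V^\pi).$$

*Proof.* A feasible $v$ dominates every $\mathcal T_\pi^n0$, and hence $V^\pi$. Let $\varepsilon=\operatorname{dist}(V^\pi)$, and choose $v^-\in\mathcal S$ with $V^\pi-2\varepsilon w\le v^-\le V^\pi$. Put
$$\lambda=\frac{2\varepsilon}{q(1-\Theta)+2\varepsilon},\qquad v=(1-\lambda)v^-+\lambda qw .$$
Monotone convergence gives $\mathcal T_\pi V^\pi=V^\pi$. By convexity,
$$\mathcal T_\pi v\le(1-\lambda)V^\pi+\lambda\Theta qw\le v+\big[2\varepsilon(1-\lambda)-\lambda q(1-\Theta)\big]w=v .$$
The second expression is nonnegative, so $v$ is feasible. Also $v-V^\pi\le\lambda qw\le2\varepsilon w/(1-\Theta)$.

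The feasible set is closed by Fatou's lemma, and the sublevel sets of $c$ on it are bounded. So a minimizer exists, and its error is at most that of $v$. Problem 2 does not involve $q$, so $\Theta$ may be replaced by its infimum $\Theta_\alpha$. □

**Remark 6.** If $\pi'$ is greedy for $\hat v$, then $\mathcal T_{\pi'}\hat v\le\mathcal T_\pi\hat v\le\hat v$. Thus $\hat v$ remains feasible for $\pi'$. Policy iteration based on Problem 2 therefore has nonincreasing objective values, and each solution is an upper bound on the value of the next policy.

## VI. Example

Let $x'=f_0(x,u)+\xi$ on $\mathbb R$, with $\xi$ standard normal. Suppose that
$$\big||f_0(x,u)|-A|x|\big|\le B,\qquad x^2\le\ell(x,u)\le x^2+B,\qquad s:=A\sqrt\gamma\in(0,1).$$
Put $\alpha_c=(1-s)^2/(2\gamma)$. For $0\le2\alpha\gamma h<1$, Gaussian integration gives
$$R_\alpha(hx^2)=\frac{\gamma hf_0^2}{1-2\alpha\gamma h}-\frac{\ln(1-2\alpha\gamma h)}{2\alpha}. \tag{20}$$

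*Assumption 1 holds for every $\alpha<\alpha_c$.* Take $q=1/(1-s)$. Then $1-2\alpha\gamma q>s$, so
$$1+\frac{s^2q}{1-2\alpha\gamma q}<1+sq=q .$$
By (20), $\hat{\mathcal T}(q(K+x^2))\le q'x^2+C+\gamma qK$, with $q'<q$ and $C$ independent of $K$. Hence $\Theta(q)<1$ for $w=K+x^2$ and $K$ large.

*For $\alpha>\alpha_c$, $V^*\equiv\infty$.* The numbers $h_n=\liminf_{|x|\to\infty}\mathcal T^n0(x)/x^2$ are nondecreasing, and $h_1\ge1$. If $2\alpha\gamma h_n>1$ for some $n$, then $\mathcal T^{n+1}0\equiv\infty$. Otherwise (20) shows that their limit $h$ satisfies $2\alpha\gamma h<1$ and $h\ge1+s^2h/(1-2\alpha\gamma h)$. This gives the contradiction
$$s^2\le(1-1/h)(1-2\alpha\gamma h)\le(1-\sqrt{2\alpha\gamma})^2<s^2 .$$

*Assumption 2 holds with $r=q$ for every $\alpha<\alpha_c$.* Let $\mathcal S$ be spanned by $x^2$ and a finite-dimensional space of bounded functions containing the constants, such as a Fourier basis. Take interpolation nodes for the bounded part and one further node $M$. For $a=hx^2+\psi$ with $\psi$ bounded,
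$$\|\psi\|_\infty\le C'(|a|+|h|),\qquad |h|M^2\le|a|(K+M^2)+\|\psi\|_\infty,$$
with $C'$ independent of $M$. Thus $|h|\le(1+o(1))|a|$ as $M\to\infty$.

Fix $M$ so large that $2\alpha\gamma|h|$ is bounded away from one from below on $\{|a|\le q\}$. On this ball, the reweighted law has density at most a constant times a Gaussian density with mean $m=O(1+|x|)$ and bounded variance. Under that Gaussian, $\mathbb E(x'^2-m^2)^2=O(1+x^2)$. This gives (9).

So Theorem 2 covers every risk level below the breakdown point of $V^*$, and so do the assumptions of Theorem 4. The system of [1, Section VI], with $|u|\le10$ but without truncation of the state or the noise, has $A=0.8$, $\gamma=0.95$ and $\alpha_c\approx0.0255$.

## VII. Conclusion

The Lyapunov bound of approximate linear programming extends to entropic risk with the factor $\Theta_\alpha$, and the resulting constant is optimal. Although the one-shot program is not convex, LPs in the same basis attain Lyapunov bounds for both the stationary Bellman equation and the exponential cost.

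Three limitations remain. The threshold in Theorem 3 is sharp over the class of systems with given $\theta$, $\rho$ and $\kappa$, but it can be conservative for a particular system, and $\sigma$ depends on the nodes. Theorem 4 requires a small approximation error. Finally, guarantees for sampled constraints and estimated expectations are left for future work.

## Appendix A: Proof of Theorem 1

Under the premise of (6), monotonicity and convexity give
$$\hat{\mathcal T}V\le(1-\lambda)\hat{\mathcal T}V'+\lambda\Theta qw .$$
Take the infimum over $u$. Since $\mathcal TV'\ge0$ and $1-\lambda\le1-\Theta\lambda$, (6) follows.

By induction $\mathcal T^n0\le\Theta qw$, so $V^*\le\Theta qw$. Iterating (6) from $V'=0$ and $\lambda=1$ gives
$$\mathcal T^nV\le\mathcal T^n0+\Theta^nqw\qquad\text{whenever } V\le qw. \tag{21}$$
If also $V\le\mathcal TV$, then $V\le\mathcal TV\le\mathcal T^nV$ for $n\ge1$, and (21) gives $V\le\mathcal TV\le V^*$. Taking $V=V^*$ proves both $\mathcal TV^*=V^*$ and the convergence rate. A fixed point between $0$ and $qw$ also dominates every $\mathcal T^n0$, so it equals $V^*$. □

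## Appendix B: Proof of Theorem 2

By Theorem 1, the feasible set equals $\{v\in\mathcal S:v\le\hat{\mathcal T}v,\ v\le V^*\}$. In particular, it is the same for all $q$ with $\Theta(q)<1$. It contains $0$, and it is closed by dominated convergence, with dominating function $e^{\alpha\gamma qw}$. On this set,
$$\|V^*-v\|_{1,c}=c(V^*)-c(v).$$
Hence the superlevel sets of the objective are compact, and a maximizer exists. It minimizes the error over the feasible set. Call this error $E$, and put $\varepsilon=\operatorname{dist}(V^*)$ and $\eta=1-\Theta$.

Since $0$ is feasible,
$$E\le c(V^*). \tag{22}$$
If $2\varepsilon\ge q\eta$, this already gives $E\le q\,c(w)\le2\varepsilon c(w)/\eta$.

Now let $2\varepsilon<q\eta$. Adding $\varepsilon w$ to a best approximation gives $v^+\in\mathcal S$ with
$$V^*\le v^+\le V^*+2\varepsilon w\le qw .$$
Then $v^+-2\varepsilon w\le V^*\le\hat{\mathcal T}V^*\le\hat{\mathcal T}v^+$. Apply Lemma 1 with $v=v'=v^+$ and $\lambda=2\varepsilon/(q\eta-2\varepsilon)$, for which the bracket vanishes. The function $\bar v=(1+\lambda)v^+-\lambda qw$ satisfies $\bar v\le\hat{\mathcal T}\bar v$ and $\bar v\le qw$, so it is feasible. Since $\bar v\ge(1+\lambda)V^*-\lambda qw$,
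$$E\le\lambda\big(q\,c(w)-c(V^*)\big). \tag{23}$$
Adding $\lambda$ times (22) to (23) gives
$$E\le\frac\lambda{1+\lambda}\,q\,c(w)=\frac{2\varepsilon\,c(w)}{\eta}.$$
Taking the infimum over $q$ proves (8). □

## Appendix C: Proof of Proposition 1

Take states $1$ and $2$ and a single action. State $2$ is absorbing, and state $1$ moves to each state with probability $1/2$. Let
$$w(1)=1,\quad w(2)=\tau/\gamma,\quad \ell(1)=(1-\tau)/2,\quad \ell(2)=(1-\gamma)w(2).$$
Let $\mathcal S=\operatorname{span}\{w\}$, $c(\{1\})=1/\alpha$ and $c(\{2\})=1$. Then $\ell\le w$ and $\Theta_0=(\gamma+\tau)/2$. For $h\ge0$,
$$\tau h-\alpha^{-1}\ln2\le R_\alpha(hw)(1)\le\tau h,\qquad R_\alpha(hw)(2)=\gamma hw(2).$$
Thus $\Theta(q)\le\tau+1/q$, and so $\Theta_\alpha\le\tau$.

One has $V^*(2)=w(2)$, and $V^*\le w$ because $\mathcal Tw\le w$. The Bellman equation at state $1$ gives
$$\frac{1+\tau}2-\frac{\ln2}\alpha\le V^*(1)\le\frac{1+\tau}2 .$$
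Hence $\operatorname{dist}(V^*)=(1-V^*(1))/2\to(1-\tau)/4$.

If $h\ge0$ and $hw\le\hat{\mathcal T}(hw)$, the constraint at state $1$ gives $h\le(1-\tau)/2+\tau h$, that is, $h\le1/2$. So, with or without the constraint $v\le qw$, the error is at least $w(2)/2$. Since $c(w)\to w(2)$, the ratio in the proposition has lower limit at least $2/(1-\tau)$. Theorem 2 gives the matching upper bound. □

## Appendix D: Proof of Theorem 3

*Step 1: finiteness.* Note that $P\le2p\le r$. By (12) with $a=0$,
$$\hat{\mathcal T}(pw)\le(\rho+\theta p+\kappa p^2/2)w=pw .$$
Therefore $0\le V^*\le pw$, and the function $pw/2$ shows that $\operatorname{dist}(V^*)\le p/2$.

*Step 2: the scalar recursion.* Put
$$b=1-\theta-\kappa P=\sqrt D-2\kappa\varepsilon,\qquad G(\delta)=\kappa\delta^2/2+b\delta-2\varepsilon .$$
The positive root of $G$ is $\delta_*=(\sqrt{b^2+4\kappa\varepsilon}-b)/\kappa$. Regard this expression as a function of $b$. It equals $\Psi(\varepsilon)$ at $b=\sqrt D$, and its logarithmic derivative is $-1/\sqrt{b^2+4\kappa\varepsilon}\ge-1/(2\sqrt{\kappa\varepsilon})$. Hence
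$$\delta_*\le e^{\sqrt{\kappa\varepsilon}}\,\Psi(\varepsilon). \tag{24}$$

The fraction in Step 3 of Algorithm 1 is the Newton step $\delta_k-G(\delta_k)/G'(\delta_k)$, and $G'(P)=1-\theta>0$. If $P\le\delta_*$, then $G(P)\le0$ and $\delta_k=P$ for all $k$. If $P>\delta_*$, then by induction $\delta_*<\delta_{k+1}<\delta_k$ and
$$\delta_{k+1}-\delta_*=\frac{\kappa(\delta_k-\delta_*)^2}{2\big(G'(\delta_*)+\kappa(\delta_k-\delta_*)\big)} .$$
Also $G'(\delta_*)^2=b^2+4\kappa\varepsilon\ge D$, because $\sqrt D\le1$. So $\Delta_k:=\max\{\delta_k-\delta_*,0\}$ has the stated properties. In both cases $G'(\delta_k)>0$.

*Step 3: feasible points are lower bounds.* By construction $|a_k|\le P-\delta_k$. By (13),
$$\gamma\,\mathbb E^{a_k}w\le\theta_kw,\qquad \theta_k:=\theta+\kappa(P-\delta_k)=1-G'(\delta_k)<1. \tag{25}$$
Let $v\in\mathcal F(a_k)$. I claim that $v\le\mathcal T^n0+\theta_k^n\|v\|_ww$ for all $n$. This is clear for $n=0$. If it holds for $n$, then (11) and (25) give
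$$v\le\ell+L^{a_k}_\alpha v\le\ell+R_\alpha(\mathcal T^n0)+\theta_k^{n+1}\|v\|_ww,$$
and the infimum over $u$ gives the claim for $n+1$. Thus $v\le V^*$.

By (12), $L^{a_k}_\alpha0\ge-\kappa|a_k|^2w/2$. Together with (25), this shows that $-Mw\in\mathcal F(a_k)$ for large $M$. So $\mathcal F(a_k)$ is nonempty, closed and bounded above by $V^*$. Hence each $m_j$ is finite, and $\hat v_k$ exists as in Appendix B.

*Step 4: a feasible point close to $V^*$.* Assume $\varepsilon\ge\operatorname{dist}(V^*)$. If $P\le\delta_*$, every anchor is zero. Then $0$ is feasible and $V^*\le\delta_*w$, so (15) follows from (24).

Let $P>\delta_*$. Choose $v^+\in\mathcal S$ with $V^*\le v^+\le V^*+2\varepsilon w$. Then $0\le[v^+]_j\le P$, and
$$v^+-2\varepsilon w\le V^*\le\mathcal TV^*\le\ell+R_\alpha v^+ .$$
The following statement is proved by induction:
$$0\le[v^+-a_k]_j\le\delta_k\qquad(j=1,\dots,N). \tag{26}$$
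It holds for $k=0$. If it holds for $k$, then (12) and (25) give
$$\ell+L^{a_k}_\alpha(v^+-\delta_{k+1}w)\ \ge\ v^+-\Big(2\varepsilon+\frac{\kappa\delta_k^2}2+\theta_k\delta_{k+1}\Big)w\ =\ v^+-\delta_{k+1}w .$$
So $v^+-\delta_{k+1}w\in\mathcal F(a_k)$. Together with Step 3, this places $m_j$ in the interval
$$I_j=\big[\,[v^+]_j-\delta_{k+1},\ [v^+]_j\,\big].$$
Since $0\le[v^+]_j\le P$ and $\delta_{k+1}\le P$, the interval $I_j$ meets $[0,P-\delta_{k+1}]$. The projection of $m_j$ onto the latter interval therefore stays in $I_j$. This proves (26) for $k+1$.

Finally, $c(\hat v_k)\ge c(v^+-\delta_{k+1}w)\ge c(V^*)-\delta_{k+1}c(w)$. With $\hat v_k\le V^*$ and (24), this gives (15). □

## Appendix E: Proof of Proposition 2

Let $\sigma<\theta-\gamma$. Take $\mathcal X=\{0\}\cup[1,\infty)$, a single action, $w(x)=\max\{1,x\}$ and $\mathcal S=\operatorname{span}\{w\}$. Let $c$ be a probability measure on $[1,\infty)$ with finite mean. With $\xi$ standard normal, set
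$$\gamma x'=(\theta-\sigma)w(x)+\sigma\sqrt{w(x)}\,|\xi|,\qquad \ell(0)=\rho-2\varepsilon,\qquad \ell(x)=\rho x\ \ (x\ge1).$$
Then $x'\ge1$, $\ell\le\rho w$ and $R_0w\le\theta w$.

One has $\ln\mathbb Ee^{t|\xi|}=t^2/2+\ln(2\Phi(t))$, where the normal distribution function $\Phi$ is log-concave. So $|\xi|$ has variance at most one under every exponential reweighting, and Assumption 2 holds for all $r$. Put $g(h)=\theta h+\kappa h^2/2$. From $|\xi|\ge\xi$ and (12),
$$(g(h)-\sigma h)\,w\le R_\alpha(hw)\le g(h)\,w\qquad(h\ge0). \tag{27}$$

Define $h_0=0$ and $h_{n+1}=\rho+g(h_n)-\sigma h_n$. By (27), $\mathcal T^n0\ge h_nw$ on $[1,\infty)$ and $\mathcal T^n0(0)\ge h_n-2\varepsilon$. If $D<0$ and $\sigma$ is small, this increasing recursion has no fixed point. Then $h_n\to\infty$, which proves part 1.

If $D\ge0$, then $h_n$ increases to the smaller fixed point $p_\sigma$, and $p_\sigma\to p$ as $\sigma\to0$. Therefore
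$$p_\sigma w\le V^*\le pw\ \text{ on }[1,\infty),\qquad p_\sigma-2\varepsilon\le V^*(0)\le p-2\varepsilon,$$
and $\operatorname{dist}(V^*)\to\varepsilon$.

Let $v=(p-\delta)w$ satisfy $v\le V^*$ and $v\le\hat{\mathcal T}v$, so that $\delta\ge0$. If $\delta\le p$, the constraint at $0$ gives $p-\delta\le\rho-2\varepsilon+g(p-\delta)$. This is the inequality $\kappa\delta^2/2+\sqrt D\,\delta\ge2\varepsilon$, that is, $\delta\ge\Psi(\varepsilon)$. If $\delta>p$, the same conclusion holds, because $\kappa p^2/2+\sqrt D\,p=\rho\ge2\varepsilon$. Hence
$$V^*-v\ge\big(\Psi(\varepsilon)-(p-p_\sigma)\big)w\quad\text{on }[1,\infty),$$
which proves part 2.

By (27), $hw\le\hat{\mathcal T}(hw)$ holds for $h=0$ and for all large $h$, but fails at $x=0$ for $h=p$. This proves part 3. □

## Appendix F: Proof of Proposition 3

Since $\mathcal T_{t+1}\le\mathcal T_t\le\mathcal T$, one has $0\le J_{t+1}\le J_t\le V^*\le\Theta qw$. Monotonicity gives $J_t\le\mathcal T_tJ_{t+1}$. The proof of (6) applies to each $\mathcal T_t$, so for $n\ge1$,
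$$\mathcal T_tJ_{t+1}\le\mathcal T_t\cdots\mathcal T_{t+n-1}J_{t+n}\le\mathcal T_t\cdots\mathcal T_{t+n-1}0+\Theta^nqw .$$
Letting $n\to\infty$ gives $J_t=\mathcal T_tJ_{t+1}$. Part 2 follows from $J_0\ge\mathcal T^n0$ and Theorem 1.

For part 1, the identity $\alpha_{t+1}=\gamma\alpha_t$ gives
$$e^{\alpha_t(\ell+R_{\alpha_t}V)}=e^{\alpha_t\ell}\,\mathbb E\,e^{\alpha_{t+1}V(x')} .$$
By backward induction, every policy satisfies
$$\exp\big(\alpha\,\mathcal T_0\cdots\mathcal T_{n-1}0(x)\big)\le\mathbb E^\pi_x\exp\Big(\sum_{t<n}\alpha_t\ell(x_t,u_t)\Big).$$
Hence $J_0(x)\le J(x,\pi)$.

Conversely, let $\nu>0$, and choose selectors $\pi_t$ such that $\ell+R_{\alpha_t}J_{t+1}\le J_t+\nu$ at $u=\pi_t(x)$. Under this policy,
$$\exp\Big(\sum_{t<n}\alpha_t\big(\ell(x_t,u_t)-\nu\big)+\alpha_nJ_n(x_n)\Big)$$
is a supermartingale. Since $J_n\ge0$, monotone convergence gives $J(x,\pi)\le J_0(x)+\nu/(1-\gamma)$. □

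## Appendix G: Proof of Theorem 4

*Step 1: feasible points are lower bounds.* Let $v_H\le\ell+R_0v_H$. For every $s$ one has $R_0\le R_{\alpha_s}$, and also $R_0w\le\Theta w$. Induction on $n$ gives
$$v_H\le\mathcal T_s\cdots\mathcal T_{s+n-1}0+\Theta^n\|v_H\|_ww\qquad\text{for all } s\ge H .$$
So $v_H\le J_H$. If $v_{s+1}\le J_{s+1}$ and $|a_{s+1}|\le q$, then (17) and (11) give $v_s\le\ell+R_{\alpha_s}J_{s+1}$, and hence $v_s\le J_s$. Thus every element of $\mathcal C_t$ satisfies $v_t\le J_t$.

*Step 2: a candidate with slack.* Put $\delta=2\varepsilon(1+\zeta)/\eta$ and $\bar\delta=4\varepsilon/\eta$. By (18), $\delta\le\bar\delta\le q$. For $t\le H$, choose $v_t^+\in\mathcal S$ with
$$J_t\le v_t^+\le J_t+2\varepsilon w\le qw,$$
and set $v^+_{H+1}=v^+_H$, which dominates $J_{H+1}$. Then $v_t^+-2\varepsilon w\le\ell+R_{\alpha_t}v^+_{t+1}$ for all $t\le H$.

Let $\bar v_t=(1+\delta/q)v_t^+-\delta w$. Since $0\le v_t^+\le qw$,
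$$J_t-\delta w\le\bar v_t\le qw,\qquad |\bar v_t|\le q. \tag{28}$$
The definition of $\zeta$ gives $\eta\delta-2\varepsilon=2\varepsilon\zeta=2\varepsilon\bar\delta/q+\kappa\bar\delta^2/2$. Lemma 1 with $\lambda=\delta/q$ therefore yields
$$\ell+R_{\alpha_t}\bar v_{t+1}\ge\bar v_t+\tfrac12\kappa\bar\delta^2w\qquad(t\le H). \tag{29}$$

*Step 3: the slack covers the tangent error.* It remains to show by backward induction that $(\bar v_t,\dots,\bar v_H)\in\mathcal C_t$. By (12) with $a=0$, and by (18),
$$R_{\alpha_H}\bar v_H\le R_0\bar v_H+\tfrac12\alpha_H\sigma^2q^2w\le R_0\bar v_H+\tfrac12\kappa\bar\delta^2w .$$
Since $\bar v_{H+1}=\bar v_H$, (29) gives $\bar v_H\in\mathcal C_H$.

Suppose the claim holds at some $t\ge1$. Then $\mathcal C_t$ is nonempty and compact, so $a_t$ is well defined and $|a_t|\le q$. By Step 1 and (28),
$$[\bar v_t]_j\le[a_t]_j\le[J_t]_j\le[\bar v_t]_j+\delta .$$
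Hence $|\bar v_t-a_t|\le\bar\delta$. By (12) and (29),
$$\ell+L^{a_t}_{\alpha_{t-1}}\bar v_t\ \ge\ \ell+R_{\alpha_{t-1}}\bar v_t-\tfrac12\kappa\bar\delta^2w\ \ge\ \bar v_{t-1}.$$
This is the claim at $t-1$.

At $t=0$ it follows that $c(\hat v_0)\ge c(\bar v_0)\ge c(J_0)-\delta\,c(w)$. Together with $\hat v_0\le J_0$, this proves (19). □
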